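# Time-optimal trajectories with several bounded inputs: the critical dimensions for chattering are three and six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth control-affine systems on an $n$-dimensional manifold, with controls in a polytope of dimension at least two. For $2\le n\le5$ and a generic system, short time-optimal trajectories have a bounded number of bang and singular arcs near every point outside a closed set of dimension at most $2n-6$. For each $n\ge3$ there is a nonempty open set of systems for which time-optimal trajectories with infinitely many switches occur near every point of a submanifold of dimension $\min\{2n-6,n\}$. Thus stable chattering first appears in dimension three, and it first occurs near every point of an open set of states in dimension six. It takes place at a degenerate double switch and is governed by Lie brackets of length three.

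## 1. Introduction

Let $U\subset\mathbb R^m$ be a compact convex polytope with nonempty interior, for instance $[-1,1]^m$. We deal with the problem

$$
\begin{aligned}
&\text{minimize } c_0(\xi(0))+c_f(\xi(T),T)\quad\text{subject to}\\
&\dot\xi=f_u(\xi):=f_0(\xi)+\sum_{i=1}^m u_if_i(\xi),\qquad u(t)\in U,\\
&\xi(0)\in N_0,\qquad (\xi(T),T)\in N_f .
\end{aligned}\tag{1.1}
$$

The state space $M$ is a manifold of dimension $n\ge2$, the sets $N_0\subset M$ and $N_f\subset M\times\mathbb R$ are submanifolds, all data are $C^\infty$, and controls are measurable. Our main concern is the minimum time problem between two points.

Sufficient conditions for bang-bang and piecewise regular extremals start from a control with finitely many switches [3, 6]. Poggiolini and Spadini [16] allow two inputs to switch together, under a strong Legendre condition. They show that the bracket $[f_1,f_2]$ of the two switching fields decides whether the problem in the switching times is twice differentiable. We ask when optimal controls have such a finite structure in the first place, and what happens at a double switch when the Legendre condition fails completely.

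For one input, bounds on the number of arcs are known in the plane [21], at points of low degeneracy in dimension three [2, 5, 11, 14, 17], and at generic points in dimension four [18]. For several inputs with polyhedral bounds, the closest result is that of Sigalotti [19], who treats driftless two-input systems at generic points of a three-dimensional manifold.

In the opposite direction, Fuller's chattering [12] is stable in large dimension, by the work of Kupka [15] and of Zelikin and Borisov [22]. For several inputs see [23]. These constructions are modelled on singular arcs of order two, where brackets of length five decide. Restrictions on how switches can accumulate in generic systems are given in [9, 10].

Here we find, for every $n$ and every polytope with $m\ge2$, the largest dimension that the set of states where the number of arcs is locally unbounded can have in a stable way. The lower bound comes from a mechanism different from Fuller's. It is already present, for small $\varepsilon\ne0$, in

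$$
\dot x_0=1-x_1^2-x_2^2+\varepsilon x_0x_1u_2,\qquad \dot x_1=u_1,\qquad \dot x_2=u_2,\qquad |u_1|,|u_2|\le1 .\tag{1.2}
$$

Heuristically, to increase $x_0$ quickly one should keep $(x_1,x_2)$ near the origin. However, a loop in this plane gains $\varepsilon x_0$ times its signed area. As in periodic control [8], small loops then do better than rest. Their best size and period are proportional to $|\varepsilon x_0|$, so infinitely many of them are made as $x_0$ crosses zero.

Section 2 fixes the notation and states the result. Section 3 provides a multiplier whose second variation has bounded index. In Section 4 we use it to reduce multiple switches to motions along the edges of $U$ and to count the arcs. Section 5 proves the chattering criterion, and Section 6 concludes the proof. A dimension count in jet space is left to the Appendix.

## 2. The result

### 2.1. Notation and regularity

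We write $[f,g]=Dg\,f-Df\,g$ and denote by $\pi:T^*M\to M$ the projection. For $\ell\in T^*M$ set

$$
F_u(\ell)=\langle\ell,f_u\rangle,\qquad F_i(\ell)=\langle\ell,f_i\rangle,\qquad \Omega_\ell(u,v)=\langle\ell,[f_u,f_v]\rangle .
$$

Let $U(\ell)$ be the face of $U$ on which $u\mapsto F_u(\ell)$ is maximal. We say that $u$ and $v$ *commute at* $\ell$ if $\Omega_\ell(u,v)=0$.

A pair $(\hat\xi,\hat u)$ is a *strong local optimizer* if it is optimal among the admissible trajectories whose graph is close to that of $\hat\xi$. A *multiplier* is a nonzero pair $(p,\lambda)$, with cost multiplier $p\ge0$ and adjoint covector $\lambda$, that satisfies the Pontryagin Maximum Principle. In particular, almost everywhere, $\hat u(t)\in U(\lambda(t))$, the function $F_{\hat u(t)}(\lambda(t))$ equals a constant $h$, and

$$
\frac{d}{dt}\langle\lambda,Y\rangle=\langle\lambda,[f_{\hat u},Y]\rangle\tag{2.1}
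$$

for every vector field $Y$. In the minimum time problem $\lambda$ never vanishes.

Given an edge of $U$ with endpoints $u_-,u_+$, put $f_\pm=f_{u_\pm}$ and $B=[f_-,f_+]$. For $i,j\in\{-,+\}$ define on $T^*M$ the functions

$$
\omega=\langle\ell,B\rangle,\quad a_i=\langle\ell,[f_i,B]\rangle,\quad c_{ij}=\langle\ell,[f_i,[f_j,B]]\rangle,\quad e_+=\langle\ell,[f_+,[f_+,[f_+,B]]]\rangle .
$$

The matrix $\mathbf c=(c_{ij})$ is symmetric, by the Jacobi identity and $[B,B]=0$.

**Definition 2.1.** A covector $\ell\neq0$ is *degenerate* if at least one of the following holds at $\ell$:

- **(D1)** $U(\ell)$ has three distinct vertices which commute pairwise;
- **(D2)** $U(\ell)$ contains an edge for which, with one of the two orderings of its endpoints, $\omega=a_+=c_{++}=e_+=0$;
- **(D3)** $U(\ell)$ contains an edge for which $\omega=a_-=a_+=0$ and $c_{--}c_{-+}c_{++}\det\mathbf c=0$.

Each alternative imposes five equations on $\ell$, if we count those saying that the vertices involved give the same value of $F_u(\ell)$.

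At the double switch considered in [16], $U(\ell)$ is a square. The strong Legendre condition of that paper implies that the endpoints of none of its sides commute, so $\ell$ is not degenerate. Condition (D1) is the opposite extreme, in which the endpoints of all four sides commute.

### 2.2. The critical dimensions

An *arc* is an open time interval on which the control agrees almost everywhere with a smooth function taking values in a single edge of $U$. The arcs we obtain are either *bang* (the control is a vertex) or *singular* (the whole edge lies in $U(\lambda(t))$). A trajectory *has at most $N$ arcs* if $N$ arcs cover its time interval up to finitely many points.

A trajectory *chatters* if there is an interior time $t_*$ with the following two properties. It has finitely many arcs on each compact interval not containing $t_*$, and the jumps of its control accumulate at $t_*$ from both sides.

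By a system we mean a tuple $(f_0,\dots,f_m)$.

**Theorem 2.2.** *Fix $M$ and $U$.*

*(i) Let $2\le n\le5$. There are an integer $N$, depending only on $n$ and $U$, and a residual set of systems in the Whitney $C^\infty$ topology, each of which admits a closed set $Z\subset M$ with these properties:*

- *$Z$ is locally a finite union of submanifolds of dimension at most $2n-6$. In particular it is empty if $n=2$ and discrete if $n=3$.*
- *For every point outside $Z$ there are a neighborhood $O$ and a $\delta>0$ such that all time-optimal trajectories starting in $O$ and lasting at most $\delta$ have at most $N$ arcs.*

*(ii) Let $n\ge3$ and $m\ge2$. There is a nonempty set of smooth systems, open in the $C^2$ topology, each of which admits a nonempty submanifold $Z'\subset M$ of dimension $\min\{2n-6,n\}$ with this property. Every neighborhood of every point of $Z'$ contains arbitrarily short time-optimal trajectories that chatter, and every time-optimal trajectory with the same endpoints as one of them chatters too.*

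So, for $m\ge2$, the number of arcs of a generic system is locally bounded near every point exactly when $n=2$. It is locally bounded near every point of an open dense set exactly when $n\le5$. We do not look for the best $N$, and we do not describe the optimal trajectories at all points of $Z$.

## 3. The second variation

Let $\hat S_t$ be the flow of $f_{\hat u(t)}$, and let $Y^t=\hat S_{t*}^{-1}Y\circ\hat S_t$ be the pull-back of a vector field $Y$. Given a multiplier, define the skew-symmetric form

$$
\sigma(Y,Y')=\langle\lambda(0),[Y,Y'](\hat\xi(0))\rangle .
$$

Then

$$
\partial_tY^t=[f_{\hat u(t)},Y]^t,\qquad \sigma(X^s,Y^t)=\langle\lambda(t),[X,Y]\rangle+O(|t-s|).\tag{3.1}
$$

The number $\sigma(X^s,Y^t)$ depends only on the extremal between the times $s$ and $t$. For $|t-s|\le1$ the error is therefore uniform over all extremals that stay, between these times, in a given compact subset of $T^*M$.

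A vertex $v$ is *used* at time $t$ if it belongs to the smallest face of $U$ containing $\hat u(t)$. Let $\mathcal T_v$ be the support of the Lebesgue measure restricted to the set of such times. It is a closed set without isolated points, and $F_v(\lambda(t))=h$ on it.

The quadratic form in the next lemma is that of Agrachev and Gamkrelidze [2]; see also [1]. The existence of a multiplier of bounded index is a known principle ([4, Theorem 20.3], [7]). We prove by penalization the version for measurable controls that we need.

**Lemma 3.1.** *Every strong local optimizer of (1.1) has a multiplier with the following property. Whenever $t_1<\dots<t_L$ and $t_i\in\mathcal T_{v_i}$, the form*

$$
Q(\alpha)=\sum_{i<j}\alpha_i\alpha_j\,\sigma\big(f_{v_i}^{t_i},f_{v_j}^{t_j}\big),\qquad\alpha\in\mathbb R^L,
$$

*is not positive definite on any subspace of dimension $n+2$.*

We call it a multiplier *of bounded index*.

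*Proof.* The set of times at which $v$ is used is the union, over $k\in\mathbb N$, of the sets

$$
E_{v,k}=\{t:\ \hat u(t)+(\hat u(t)-v)/k\in U\}.
$$

Let $I$ range over the traces on $[0,T]$ of intervals with rational endpoints. Enumerate the pairs $(I\cap E_{v,k},v)$ as $(E_j,\bar v_j)$. Enumerate the pairs $(I,w)$, with $w$ any vertex, as $(I_j,w_j)$. Fix $R\in\mathbb N$ and consider, on $[0,T]$,

$$
\dot\xi=(1+\gamma)f_{\hat u}+\sum_{j\le R}\alpha_j\mathbf 1_{E_j}f_{\bar v_j}+\sum_{j\le R}\eta_j\mathbf 1_{I_j}f_{w_j},\qquad\xi(0)=x\in N_0,
$$

where $\eta_j\ge0$, while $\gamma$ and $\alpha_j$ have either sign. Write $z=(x,\gamma,\alpha,\eta)$, using coordinates on $N_0$ centered at $\hat\xi(0)$.

The cone generated by $\{1\}\times U$ is convex. For $t\in E_j$ it contains $(1,\hat u(t))\pm c(1,\bar v_j)$, for a small $c>0$ independent of $t$. Hence, for small $z$, a change of time turns $\xi$ into a trajectory of the control system, close to $\hat\xi$, of duration

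$$
(1+\gamma)T+\sum\alpha_j|E_j|+\sum\eta_j|I_j|.
$$

Let $P(z)\in M\times\mathbb R$ consist of its endpoint and its duration. The map $P$ is smooth. Write $N_f=\{\psi=0\}$ locally, with $\psi$ a submersion. Then $z=0$ locally minimizes $\mathcal C(z)=c_0(x)+c_f(P(z))$ under the constraints $\psi\circ P=0$, $\eta\ge0$.

Let $z_k$ minimize $\mathcal C+\frac k2|\psi\circ P|^2+|z|^4$ on the part $\eta\geq0$ of a small closed ball. Any cluster point of $(z_k)$ is feasible and satisfies $\mathcal C(z)+|z|^4\le \mathcal C(0)$, so $z_k\to0$. Normalize $(1,k\psi(P(z_k)))$ to unit length, and let $(p,\mu)$ be its limit along a subsequence. Define a solution $\lambda$ of the adjoint equation, and a number $h$, by

$$
(-\lambda(T),h)=p\,dc_f+\mu\cdot d\psi .
$$

In the limit, the first order conditions in $x$, $\gamma$ and $\eta$ give the initial transversality condition and

$$
\int_0^TF_{\hat u}(\lambda)\,dt=hT,\qquad\int_{I_j}F_{w_j}(\lambda)\,dt\le h|I_j|\quad(j\le R).\tag{3.2}
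$$

The Hessian in $\alpha$ of the penalized function is nonnegative at $z_k$. On $\ker D_\alpha P(z_k)$, whose codimension is at most $n+1$, the term $k|D_\alpha(\psi\circ P)\alpha|^2$ vanishes. Passing to the limit in the Grassmannian, we get a subspace $W\subset\ker D_\alpha P(0)$, of codimension at most $n+1$, on which the Hessian of $p\,\mathcal C+\mu\cdot\psi\circ P$ is nonnegative.

Put $X_t=\sum_j\alpha_j\mathbf 1_{E_j}(t)f_{\bar v_j}^t$. When only $\alpha$ varies, the endpoint pulled back by $\hat S_T$ is

$$
\hat\xi(0)+\int X_t\,dt+\iint_{s<t}DX_t\,X_s\,ds\,dt+O(|\alpha|^3),
$$

with all fields evaluated at $\hat\xi(0)$. For $\alpha\in W$ the first integral vanishes, and the second then equals $\frac12\iint_{s<t}[X_s,X_t]$. Since the duration is linear in $\alpha$, the form

$$
\alpha\mapsto\iint_{s<t}\sigma(X_s,X_t)\,ds\,dt\tag{3.3}
$$

is nonpositive on $W$. So its positive index is at most $n+1$.

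This bound passes to restrictions and to limits. Letting $R\to\infty$, we find a unit vector $(p,\mu)$ for which it holds for every $R$, together with (3.2). By (3.2), $F_w(\lambda(t))\le h$ for all $w$ and $t$, with equality almost everywhere for $w=\hat u(t)$. If $p=0$ and $\lambda=0$, then $h=0$ and so $\mu=0$, which is impossible. Thus $(p,\lambda)$ is a multiplier.

Finally, for each $i$ choose sets $E_j$ of positive measure, with $\bar v_j=v_i$, that shrink to $t_i$. After dividing the coefficients by $|E_j|$, the corresponding restrictions of (3.3) converge to $Q$. ∎

## 4. The number of arcs

The result of this section holds in every dimension and needs no genericity.

**Theorem 4.1.** *There is an $N$, depending only on $n$ and $U$, with the following property. For every nondegenerate covector $\ell_*\ne0$ there are a neighborhood $\mathcal O$ and a $\delta>0$ such that a strong local optimizer has at most $N$ arcs on any interval $J$ of length at most $\delta$ on which one of its multipliers of bounded index stays in $\mathcal O$.*

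In the proof we take $J$ open, and $o(1)$ denotes quantities that become uniformly small as $\mathcal O$ and $\delta$ shrink. We may assume that $U(\ell)\subset U(\ell_*)$ on $\mathcal O$.

### 4.1. Multiple switches

We first show that two noncommuting vertices cannot alternate many times. Second order arguments of this kind appear in [19] for the square, and repeated velocities are eliminated in a related spirit in [13].

**Lemma 4.2.** *For $\mathcal O$ and $\delta$ small, $J$ can be cut at a number of points bounded in terms of $n$ and $U$, so that on each piece $\hat u$ is a fixed vertex or takes values in one edge of $U(\ell_*)$ whose endpoints commute at $\ell_*$.*

*Proof.* Let $u,v$ be vertices that do not commute at $\ell_*$, and put $k=n+2$. Suppose that $t_1<\dots<t_{2k}$ in $J$ belong alternately to $\mathcal T_u$ and $\mathcal T_v$. By (3.1),

$$
Q(\alpha)=\Omega_{\ell_*}(u,v)\sum_{i,j=1}^k\epsilon_{ij}\,\alpha_{2i-1}\alpha_{2j}+o(1)|\alpha|^2,
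$$

where $\epsilon_{ij}=1$ if $i\le j$ and $\epsilon_{ij}=-1$ otherwise. Subtracting consecutive rows shows that $(\epsilon_{ij})$ is invertible. So $Q$ has signature $(k,k)$, contrary to Lemma 3.1. In particular, $J$ does not contain $2k$ disjoint open intervals each meeting both $\mathcal T_u$ and $\mathcal T_v$.

Starting from the left end of $J$, take successively the longest open interval that misses one of these two sets. It has positive length, since otherwise there would be infinitely many disjoint intervals meeting both. The open interval spanned by two consecutive pieces meets both sets. Hence $J$ is exhausted after fewer than $4k$ pieces.

Make these cuts for all noncommuting pairs. On a resulting piece $J'$, the vertices $v$ with $\mathcal T_v\cap J'\ne\emptyset$ lie in $U(\ell_*)$ and commute pairwise at $\ell_*$. Since (D1) fails, there are at most two of them. It remains to exclude two nonadjacent vertices $u,v$.

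In that case $\hat u\in\{u,v\}$ almost everywhere on $J'$. The smallest face containing $u$ and $v$ lies in $U(\ell_*)$ and has a third vertex $w$. For $z\in U$ put $d_z(t)=h-F_z(\lambda(t))$. This function is nonnegative and affine in $z$, and $\dot d_z=-\Omega_\lambda(\hat u,z)$. The point $(u+v)/2$ is in the relative interior of the face, so there is a $C=C(U)$ with

$$
0\le d_w\le C(d_u+d_v).\tag{4.1}
$$

Moreover $\dot d_v=o(1)$.

Suppose first that $d_v>0$ somewhere on $J'$. A component of $\{d_v>0\}$ has an endpoint $t_0\in J'$, because $\mathcal T_v$ meets $J'$. On this component $\hat u=u$ and $d_u=0$. So (4.1) gives $0\le d_w(t)\le o(1)|t-t_0|$ there, and hence $\Omega_{\lambda(t_0)}(u,w)=o(1)$.

Suppose next that $d_v\equiv0$ on $J'$. Then $d_w=0$ almost everywhere on $\{\hat u=u\}$, a set of positive measure. Hence $\Omega_\lambda(u,w)=-\dot d_w=0$ at almost every point of that set.

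For small $\mathcal O$, both cases force $\Omega_{\ell_*}(u,w)=0$. By symmetry $\Omega_{\ell_*}(v,w)=0$. So (D1) holds, a contradiction. ∎

### 4.2. Motion along an edge

The following lemma completes the proof of Theorem 4.1.

**Lemma 4.3.** *Suppose that on $J$ the control takes values in an edge $[u_-,u_+]\subset U(\ell_*)$ with $\omega(\ell_*)=0$. For $\mathcal O$ and $\delta$ small, the number of arcs on $J$ is bounded in terms of $n$.*

*Proof.* Write $\hat u=(1-\rho)u_-+\rho u_+$. Set $\nu=(1-\rho,\rho)$, $a=(a_-,a_+)$ and $\varphi=F_{u_+}-F_{u_-}$. Along $\lambda$, formula (2.1) gives

$$
\dot\varphi=\omega,\qquad\dot\omega=a\cdot\nu,\qquad\dot a=\mathbf c\,\nu .\tag{4.2}
$$

We have $\varphi\ge0$ on $\mathcal T_{u_+}$ and $\varphi\le0$ on $\mathcal T_{u_-}$.

Call the components of $J\setminus\mathcal T_{u_-}$ *positive arcs*; on them $\hat u=u_+$. Define *negative arcs* symmetrically. Such an arc is *inner* if its closure lies in $J$. Two arcs of the same sign have disjoint closures, because the sets $\mathcal T_v$ have no isolated points.

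On an inner positive arc $I=(t_1,t_2)$ the function $\varphi$ is nonnegative and vanishes at both ends. Hence $\omega(t_1)\ge0\ge\omega(t_2)$, so $\int_Ia_+\le0$. Likewise $\int_Ia_-\ge0$ on an inner negative arc.

Fix $\theta>0$, to be specified in Step 2. Call an inner positive arc *stable* if $\int_Ia_-\le\theta|I|^2$. Call an inner negative arc *stable* if $\int_Ia_+\ge-\theta|I|^2$. If $\bar a_I$ denotes the mean of $a$ on $I$, then, componentwise,

$$
\bar a_I\le\theta|I|\ \text{ on stable positive arcs},\qquad \bar a_I\ge-\theta|I|\ \text{ on stable negative arcs}.\tag{4.3}
$$

*Step 1: at most $n+1$ inner arcs of each sign are not stable.* On an inner positive arc, (3.1) gives $f_-^{t_1}-f_-^{t}=\int_{t_1}^{t}B^s\,ds$. It also gives $\sigma(B^s,B^t)=O(|t-s|)$ for all $s,t\in J$. Therefore

$$
-\sigma(f_-^{t_1},f_-^{t_2})=\int_I\sigma(f_-^{t_1},B^t)\,dt=\int_Ia_-\,dt+O(|I|^3).
$$

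Suppose that $I_1,\dots,I_{n+2}$ are inner positive arcs, none of them stable. Their endpoints lie in $\mathcal T_{u_-}$. Give the coefficients $y_k$ and $-y_k$ to the left and right ends of $I_k$. Then

$$
Q=\sum_ky_k^2\int_{I_k}a_-\,dt+O(\delta)\Big(\sum_k|y_k||I_k|\Big)^2\ge(\theta-O(\delta))\sum_ky_k^2|I_k|^2 .
$$

For small $\delta$ this contradicts Lemma 3.1. Negative arcs are treated by exchanging $u_-$ and $u_+$.

*Step 2: $J$ splits into at most two intervals, each meeting stable arcs of only one sign.* If $a(\ell_*)\ne0$, take $\theta=1$. Then (4.3) excludes all stable arcs of one of the two signs.

Now let $a(\ell_*)=0$. Since (D3) fails, $\mathbf c_*=\mathbf c(\ell_*)$ is invertible and has no zero entry. We claim that there are no probability vectors $\nu',\nu''$ with $\mathbf c_*\nu'\ge0\ge\mathbf c_*\nu''$. Indeed, symmetry would give $\nu''\cdot\mathbf c_*\nu'=0$. As $\mathbf c_*\nu'$ and $\mathbf c_*\nu''$ are nonzero, both $\nu'$ and $\nu''$ would be basis vectors, and an entry of $\mathbf c_*$ would vanish.

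By compactness we can choose $\theta$ so that no probability vectors satisfy both $\mathbf c_*\nu'\ge-3\theta$ and $\mathbf c_*\nu''\le3\theta$.

Let an arc $I$ precede an arc $I'$, and let $D\ge(|I|+|I'|)/2$ be the distance between their midpoints. Integrating $\dot a=\mathbf c\nu$ and averaging, we obtain

$$
\bar a_{I'}-\bar a_I=D\,(\mathbf c_*\bar\nu+o(1))
$$

for some probability vector $\bar\nu$. If $I$ is stable positive and $I'$ is stable negative, (4.3) gives $\mathbf c_*\bar\nu\ge-3\theta$. In the reverse order it gives $\mathbf c_*\bar\nu\le3\theta$. So the two orders cannot both occur, and all stable arcs of one sign precede all those of the other.

*Step 3: intervals that meet no arc of one sign.* By Steps 1 and 2, after removing a bounded number of arcs and points, we are left with a bounded number of open intervals $J'$, each missing all arcs of one sign. Suppose that $J'$ misses the negative arcs, so that $\varphi\ge0$ on $J'$. We show that at most one positive arc has its closure in $J'$.

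At both ends of such an arc $\varphi=\omega=0$. By Rolle's theorem, $a_+$ has two zeros inside the arc and $c_{++}$ has one. For small $\mathcal O$ this forces $a_+(\ell_*)=c_{++}(\ell_*)=0$. Since (D3) and (D2) fail, $a_-(\ell_*)\ne0$ and $e_+(\ell_*)\ne0$.

On the zero set of $\varphi$ in $J'$ we have $\omega=0$, and hence $a\cdot\nu=0$ almost everywhere. Off this set $\rho=1$. So $1-\rho=O(|a_+|)$ almost everywhere on $J'$, and

$$
\dot c_{++}=e_+(\ell_*)+o(1),\qquad \dot a_+=c_{++}+b(t)\,a_+
$$

with $b$ bounded. We conclude by a nonoscillation argument, as in [20]. The function $c_{++}$ is strictly monotone, and the derivative of $a_+\exp(-\int b)$ has the sign of $c_{++}$. Thus $a_+$ has at most two zeros in $J'$, which proves the claim.

*Step 4: singular arcs.* The number of positive and negative arcs is now bounded in terms of $n$. On each remaining interval $\varphi\equiv0$, so $a\cdot\nu=0$. Where $a\ne0$, this gives $\rho=a_-/(a_--a_+)$. There $\lambda$ solves a smooth differential equation and $\hat u$ is smooth.

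Finally, $a$ vanishes at most once on $J$. If $a(\ell_*)\neq0$, it does not vanish. If $a(\ell_*)=0$, the sum of the components of $\mathbf c_*^{-1}a$ has derivative $1+o(1)$. ∎

## 5. The degenerate double switch

Let $m\ge2$ and fix a two-dimensional face $\Phi$ of $U$. An affine change of the control variables acts on systems by a linear isomorphism, so we may assume that:

- $\Phi\subset\mathbb R^2\times\{0\}$, and $\Phi$ contains the unit disc;
- $u\cdot(u-v)\ne0$ for any two adjacent vertices $u,v$ of $\Phi$;
- if $m\ge3$, then $u_3>0$ on $U\setminus\Phi$.

The second condition only asks the origin to avoid finitely many lines. The square $[-1,1]^2$ needs no change.

Index the coordinates of $\mathbb R^3$ by $0,1,2$, with basis $\mathbf e_0,\mathbf e_1,\mathbf e_2$. Put

$$
(B_0,B_1,B_2)=([f_1,f_2],\,[f_2,f_0],\,[f_0,f_1]),
$$

and define a vector $\beta(\ell)$ and a $3\times3$ matrix $A(\ell)$ by

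$$
\beta_j(\ell)=\langle\ell,B_j\rangle,\qquad A_{jk}(\ell)=\langle\ell,[f_k,B_j]\rangle .
$$

For $u,v\in\Phi$ we have $\Omega_\ell(u,v)=\det(\beta,(1,u),(1,v))$. Along any solution of the adjoint equation with control $u(t)\in\Phi$,

$$
\dot F_i=\det(\beta,(1,u),\mathbf e_i)\quad(i=1,2),\qquad\dot\beta=A\,(1,u).\tag{5.1}
$$

Finally, let $A_0$ be the matrix given by $A_0(t,y_1,y_2)=(0,-2y_2,2y_1)$. For $y,u,w\in\mathbb R^2$ it satisfies

$$
\det\big(A_0(t,y),(1,u),(0,w)\big)=2\,y\cdot w .\tag{5.2}
$$

**Theorem 5.1.** *There is an $\varepsilon_0>0$, depending only on $\Phi$, with the following property. Let $\ell_*\in T^*M$ and $x_*=\pi\ell_*$. Suppose that $f_1,f_2$ are independent at $x_*$ and that*

$$
U(\ell_*)=\Phi,\quad F_0(\ell_*)>0,\quad\beta(\ell_*)=0,\quad\det A(\ell_*)\ne0,\quad\|A(\ell_*)-A_0\|<\varepsilon_0 .
$$

*Then every neighborhood of $x_*$ contains arbitrarily short time-optimal trajectories that chatter. Every time-optimal trajectory with the same endpoints as one of them chatters too.*

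We do not construct the extremals. As in the regularity theory of minimizers, we compare an optimizer with simple competitors and iterate the resulting estimate over dyadic scales.

*Proof.* Put $A_*=A(\ell_*)$ and

$$
R=\max_{u\in\Phi}|u|\ge1,\qquad r=\tfrac1{16}(132R)^{-2/3}.
$$

The letter $C$ denotes constants depending only on $\Phi$. The constants implied by $O(\cdot)$ may depend on the system and on $\ell_*$, but not on the parameters $\tau$ and $s$ below.

*Step 1: an auxiliary Mayer problem.* Work in coordinates near $x_*$. For small $\tau>0$, let $\ell_\pm$ be the images of $\ell_*$ under the Hamiltonian flow of $F_0$ at times $\pm\tau$. Put $x_\pm=\pi\ell_\pm$, $T=2\tau$ and

$$
G(x)=\langle\ell_+,x-x_+\rangle-K|x-x_+|^2 ,
$$

where $K$ is fixed below, independently of $\tau$. We maximize $G(\xi(T))$ over all trajectories with $\xi(0)=x_-$. A maximizer exists by Filippov's theorem. Let $(\hat\xi,\hat u)$ be any maximizer.

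For every control, the solution of the adjoint equation with final value $dG(\xi(T))$ stays within $O(\tau)$ of $\ell_*$. Let $\lambda$ be the one associated with $\hat u$. Up to a positive factor it is the only multiplier, so it has bounded index. The maximum condition gives $\hat u(t)\in\Phi$.

The trajectory $\hat\xi$ is time-optimal. Indeed, if $\hat\xi(T)$ could be reached earlier, continuing with $u=0$ would give a larger value of $G$, since $\langle dG,f_0\rangle=F_0(\ell_*)+O(\tau)>0$. Every time-optimal trajectory with the same endpoints is again a maximizer. It thus suffices to prove that $\hat\xi$ chatters.

For two $\Phi$-valued controls $u^0,u^1$, put $u^\theta=(1-\theta)u^0+\theta u^1$. Let $\xi^\theta$ and $\lambda^\theta$ be the corresponding trajectory and adjoint covector. The first variation formula gives

$$
G(\xi^1(T))-G(\xi^0(T))=\int_0^1\!\!\int_0^T\sum_{i=1}^2F_i(\lambda^\theta)\,(u^1_i-u^0_i)\,dt\,d\theta .\tag{5.3}
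$$

Take $u^0=0$ and $u^1=\hat u$. Set $Y=\int_0^T\hat u\,dt$ and $V=Y_1f_1(x_*)+Y_2f_2(x_*)$. Then $\xi^\theta(T)-x_+=\theta V+O(\tau^2)$.

Since $\beta=O(\tau)$ along all these curves, (5.1) shows that $F_i(\ell_+)=O(\tau^2)$ and that $F_i(\lambda^\theta(t))$ varies by $O(\tau^2)$ on $[0,T]$. Evaluating at $T$, we find

$$
F_i(\lambda^\theta(t))=\theta\langle\ell_*,Df_i(x_*)V\rangle-2K\theta\,V\cdot f_i(x_*)+O(\tau^2).
$$

As $f_1,f_2$ are independent at $x_*$, we can fix $K$ so large that the right side of (5.3) is at most $-|Y|^2+O(\tau^3)$. The left side is nonnegative. Hence $Y=O(\tau^{3/2})$ and $\lambda(T)=\ell_++O(\tau^{3/2})$.

Define

$$
q(t)=(q_0(t),\bar q(t))=A_*^{-1}\beta(\lambda(t))\in\mathbb R\times\mathbb R^2 .
$$

By (5.1),

$$
\dot q=(1,\hat u)+O(\tau).\tag{5.4}
$$

Also $\beta(\ell_+)=\tau A_*\mathbf e_0+O(\tau^2)$. Therefore $q(T)=\tau\mathbf e_0+O(\tau^{3/2})$ and $q(0)=-\tau\mathbf e_0+O(\tau^{3/2})$.

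The function $q_0$ is strictly increasing and has a unique zero. Translate time so that this zero is $t=0$, and let $[-s_0,s_0]$ be the largest symmetric interval in the domain. Then $s_0=\tau+O(\tau^{3/2})$ and, for small $\tau$,

$$
|\bar q(\pm s_0)|=O(\tau^{3/2})\le rs_0 .\tag{5.5}
$$

*Step 2: almost minimality at every scale.* Let $0<s\le s_0$, and suppose that $|\bar q(\pm s)|\le rs$. On $[-s,s]$ put

$$
y(t)=\bar q(-s)+\int_{-s}^t\hat u .
$$

By (5.4), $q(t)=(t,y(t))+O(\tau s)$.

Let $u^0=\hat u$. Let $u^1$ be any $\Phi$-valued control that equals $\hat u$ outside $[-s,s]$ and for which $w(t)=\int_{-s}^t(u^1-\hat u)$ vanishes at $t=s$. The controls $u^\theta$ have the same integral on $[-s,s]$, so $\xi^\theta(s)-\hat\xi(s)=O(s^2)$. They agree after time $s$, so also $\lambda^\theta(s)-\lambda(s)=O(s^2)$. Integrating (5.1) backward from $s$ gives

$$
\beta(\lambda^\theta(t))=A_*\big(t,\,y(t)+\theta w(t)\big)+O(\tau s),\qquad|t|\le s .
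$$

Optimality, formula (5.3) and an integration by parts yield

$$
0\le\int_0^1\!\!\int_{-s}^s\det\big(\beta(\lambda^\theta),(1,u^\theta),(0,w)\big)\,dt\,d\theta .
$$

Here $|y|,|w|\le Cs$. Replacing $A_*$ by $A_0$ and using (5.2), we get

$$
\int_{-s}^s|y|^2\,dt\le\int_{-s}^s|y+w|^2\,dt+(C\varepsilon_0+O(\tau))\,s^3 .
$$

Choose first $\varepsilon_0$, and then $\tau$, so small that the last term is at most $r^{9/2}s^3$.

Let $[t_1,t_2]\subset[-s,s]$ satisfy $|y(t_1)|+|y(t_2)|\le t_2-t_1$. On this interval replace $y$ by the path that goes straight to $0$ at unit speed, rests there, and then goes straight to $y(t_2)$ at unit speed. This path is admissible because $\Phi$ contains the unit disc. Hence

$$
\int_{t_1}^{t_2}|y|^2\,dt\le\tfrac13\big(|y(t_1)|^3+|y(t_2)|^3\big)+r^{9/2}s^3 .\tag{5.6}
$$

*Step 3: passing to the next scale.* We claim that the assumption of Step 2 implies

$$
|\bar q(t)|\le rs/2\qquad\text{for }|t|\le s/2 .\tag{5.7}
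$$

For small $\tau$ we have $|y(\pm s)|\le2rs$, so (5.6) gives $\int_{-s}^s|y|^2\le7r^3s^3$. There are therefore $t_1\in[-s,-s/2]$ and $t_2\in[s/2,s]$ with $|y(t_i)|\le4r^{3/2}s$. A second application of (5.6) gives

$$
\int_{t_1}^{t_2}|y|^2\,dt\le44\,r^{9/2}s^3 .
$$

Let $|t|\le s/2$ and $d=\min\{|y(t)|,s/2\}$. The function $y$ is $R$-Lipschitz, and $[t_1,t_2]$ contains an interval of length $s/2$ with endpoint $t$. So the last integral is at least $d^3/(3R)$. Thus

$$
d\le(132R)^{1/3}r^{3/2}s=rs/4 ,
$$

and $|y(t)|\le rs/4$. Since $\bar q=y+O(\tau s)$, this proves (5.7). The required smallness of $\tau$ does not depend on $s$.

Starting from (5.5), apply (5.7) with $s=s_0,\ s_0/2,\ s_0/4,\dots$ We obtain $q(0)=0$ and $|\bar q(t)|\le2r|t|$ for $|t|\le s_0/2$. By (5.4),

$$
\Big|\int_0^t\hat u\,\Big|\le3r|t|\qquad\text{for }|t|\le s_0/2 .\tag{5.8}
$$

*Step 4: the switches.* For $t\ne0$ we have $q_0(t)\ne0$, so $\beta(\lambda(t))\ne0$. Three distinct vertices $u,v,w$ of $\Phi$ give a basis $(1,u),(1,v),(1,w)$ of $\mathbb R^3$. They can therefore commute pairwise only where $\beta=0$. Since $U(\lambda(t))\subset\Phi$, condition (D1) fails at $\lambda(t)$.

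For an edge $[u_-,u_+]$ of $\Phi$, formula (5.2) gives

$$
a_\pm=\det\big(A(1,u_\pm),(1,u_-),(1,u_+)\big)=2u_\pm\cdot(u_+-u_-)+\text{error},
$$

with an error of at most $C\varepsilon_0+O(\tau)$. After decreasing $\varepsilon_0$, the numbers $|a_\pm|$ are bounded above and away from zero along $\lambda$. So (D2) and (D3) fail too. By Theorem 4.1, there are finitely many arcs on every compact interval not containing $0$.

On a singular arc $(1-\rho)a_-+\rho a_+=0$, so $\rho$ stays in a fixed compact subset of $(0,1)$. Hence $\hat u$ takes its values in finitely many pairwise disjoint compact sets, each contained in one edge of $\Phi$.

Let $0<t\le s_0/4$. If $\hat u$ had no jump in $(t,2t)$, it would stay there in a single edge. Its mean value would lie in that edge and so have norm at least $1$. But by (5.8) this norm is at most $9r<1$. Thus every such interval $(t,2t)$ contains a jump, and the same holds for $(-2t,-t)$. The trajectory chatters. ∎

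## 6. Proof of Theorem 2.2

*Part (i).* By Lemma A.1 in the Appendix, in any chart the $4$-jets that admit a degenerate covector lie in a closed semialgebraic set $\mathcal B$ of codimension at least $\min\{6-n,3\}$. This set is invariant under changes of coordinates. Let $Z$ be the closed set of points where the jet of the system lies in $\mathcal B$.

Write $\mathcal B$ as a finite union of submanifolds and apply Thom's transversality theorem in countably many charts. For a residual set of systems, $Z$ is locally a finite union of submanifolds of codimension at least $\min\{6-n,3\}$. For $n=2$ it is empty. For $n=3,4,5$ its dimension is at most $2n-6$. For $n=3$ the jet meets $\mathcal B$ only at regular points of codimension three, and does so transversally, so $Z$ is discrete.

If $x\notin Z$, no unit covector at $x$ is degenerate. Cover the unit sphere of $T_x^*M$ by finitely many of the neighborhoods given by Theorem 4.1. Normalize a multiplier of bounded index so that $|\lambda(0)|=1$. If the trajectory is short and starts near $x$, then $\lambda$ stays in one of these neighborhoods. So there are at most $N$ arcs.

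*Part (ii).* Normalize $U$ as in Section 5. In a chart with coordinates $x_0,\dots,x_{n-1}$, consider the following extension of (1.2):

$$
\begin{gathered}
\dot x_0=1-x_1^2-x_2^2+\varepsilon x_0x_1u_2-u_3,\qquad\dot x_1=u_1,\qquad\dot x_2=u_2,\\
\dot x_3=x_1,\qquad\dot x_4=x_2,\qquad\dot x_5=x_1u_2,\qquad\dot x_j=0\quad(j\ge6).
\end{gathered}
$$

Equations with index at least $n$ are omitted, and so is $u_3$ when $m=2$. Extend the fields to $M$ with a cut-off.

At the covector $\ell^\circ=dx_0$ over the origin we have $U(\ell^\circ)=\Phi$, $F_0=1$, $\beta=0$ and

$$
A(\ell^\circ)=\begin{pmatrix}\varepsilon&0&0\\0&-\varepsilon&-2\\0&2&0\end{pmatrix},\qquad\det A(\ell^\circ)=4\varepsilon .
$$

Fix $\varepsilon\ne0$ with $\|A(\ell^\circ)-A_0\|<\varepsilon_0$, and consider the set

$$
\Sigma=\{F_0=1,\ F_1=F_2=0,\ \beta=0\}.
$$

These six functions have independent differentials at $\ell^\circ$. To see this, evaluate a linear relation among them on the Hamiltonian fields of $F_0,F_1,F_2$. Since $\beta=0$ and $A$ is invertible, the coefficients of the $d\beta_j$ vanish. The remaining coefficients vanish because $f_0,f_1,f_2$ are independent. So near $\ell^\circ$ the set $\Sigma$ is a manifold of dimension $2n-6$.

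The vertical tangent vectors of $\Sigma$ at $\ell^\circ$ form the annihilator of $f_0,f_1,f_2,B_0,B_1,B_2$. At the origin these vectors span a space of dimension $\min\{n,6\}$. Hence $\pi|_\Sigma$ is an immersion at $\ell^\circ$ if $n\le6$, and a submersion if $n\ge6$.

By the implicit function theorem, all this persists under $C^2$-small perturbations of the system. For each such perturbation, a small piece of $\Sigma$ near $\ell^\circ$ projects onto a submanifold $Z'$ of dimension $\min\{2n-6,n\}$. Every covector in this piece satisfies the hypotheses of Theorem 5.1, which gives the conclusion. ∎

## Appendix: the jets with a degenerate covector

**Lemma A.1.** *Let $2\le n\le5$. The $4$-jets of systems at a point of $\mathbb R^n$ that admit a degenerate covector lie in a closed semialgebraic set, invariant under changes of coordinates, of codimension at least $\min\{6-n,3\}$.*

*Proof.* In (D1)–(D3), replace the requirement that the vertices lie in $U(\ell)$ by the weaker one that they give the same value of $F_u(\ell)$. This defines finitely many algebraic sets of pairs (jet, $[\ell]$), with $[\ell]\in\mathbb{RP}^{n-1}$. Their projections to the space of jets are closed, semialgebraic and invariant. Projection lowers the codimension by at most $n-1$. So it suffices to show that each set of pairs has codimension at least $\min\{5,n+2\}$.

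Any two or three distinct vertices are affinely independent, so the jets of the corresponding fields can be varied independently. For an edge put $g=f_+-f_-$, so that $B=[f_+,g]$. We also use that $2n\ge n+2$.

*(D1).* The covector annihilates $f_v-f_u$, $f_w-f_u$ and the three mutual brackets.

- If two of the fields, say $f_u$ and $f_v$, are independent at the point, the three brackets can be prescribed freely through $Df_v\,f_u$, $Df_w\,f_u$ and $Df_w\,f_v$. The codimension is $5$.
- If the three fields span a line, this imposes $2n-2$ conditions. With $f_u\ne0$, say, the brackets $[f_u,f_v]$ and $[f_u,f_w]$ are still free. The codimension is at least $2n$.
- If all three fields vanish, the codimension is $3n$.

*(D2).* The covector annihilates $(\operatorname{ad}f_+)^jg$ for $0\le j\le4$.

- If $f_+\ne0$, take coordinates with $f_+=\partial_1$. These vectors are then $\partial_1^jg$, and the codimension is $5$.
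- If $f_+=0\ne g$, the equations $\langle\ell,g\rangle=\langle\ell,Df_+\,g\rangle=0$ give codimension at least $n+2$.
- If $f_+=g=0$, the codimension is $2n$.

*(D3).* There are again three cases.

- If $f_+$ and $g$ are independent, take coordinates with $f_+=\partial_1$ and with $g=\partial_2$ at the point. The vectors
$$B,\quad[f_+,B],\quad[g,B],\quad[f_+,[f_+,B]],\quad[g,[f_+,B]],\quad[g,[g,B]]$$
equal $\partial_1g$, $\partial_1^2g$, $\partial_2\partial_1g$, $\partial_1^3g$, $\partial_2\partial_1^2g$, $\partial_2^2\partial_1g$, up to terms in derivatives of lower order. Hence $\langle\ell,g\rangle$, $\omega$, $a_\pm$ and the three entries of $\mathbf c$ are independent functions. The codimension is $5$.
- If $f_-$ and $f_+$ span a line, say with $f_+\neq0$, this imposes $n-1$ conditions. The equation $\langle\ell,g\rangle=0$ imposes one more. The equations $\omega=a_+=0$ impose two further ones, on $\partial_1g$ and $\partial_1^2g$. The codimension is at least $n+2$.
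- If $f_-=f_+=0$, the codimension is $2n$. ∎
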